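# Multi-Agent Meta-Reinforcement Learning: Horizon-Free Iteration Complexity with Similar Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning aims to let agents with a good initial policy adapt to a new task in few iterations. Existing guarantees for general-sum Markov games still need a number of iterations that is polynomial in the horizon. We remove this dependence for $N$-player games with nonnegative rewards and expected total reward at most 1. An iteration consists of one joint-action policy evaluation per player and the solution of a one-step game at each state. From any fully mixed initial policy, $O(N^8\lambda^{-8}\varepsilon^{-3})$ iterations produce a policy against which every deviation gains at most $\varepsilon+\lambda D$, where $D$ is the trajectory KL divergence of that deviation from the initial policy. The count is independent of the horizon and of the numbers of states and actions. The players randomize independently given the state and a public random counter. When best responses across tasks stay within average divergence $D\ge1$ of a common log-linear policy, meta-learning attains expected average equilibrium gap $\varepsilon$ with $\mathrm{poly}(N,D,1/\varepsilon)$ iterations per task. Its meta-updates use the models of a horizon-dependent number of completed tasks. For evaluations with any positive error tolerance, we prove three lower bounds. The count must grow at least linearly in $D$, up to the horizon. Closeness of equilibrium play does not suffice. Markov policies without a counter cannot achieve the guarantee from every state.

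## 1 Introduction

Agents in multi-agent reinforcement learning (MARL) rarely meet a game with no prior experience. A bidder has seen earlier auctions, and a controller has seen earlier workloads. Such interactions can last for very many steps, yet the right behavior in a new task may differ from the familiar behavior in only a few decisions. The cost of adaptation should then reflect how much behavior has to change, whatever the length of the interaction.

Mao et al. [1] began the theoretical study of this question in Markov games. They proved convergence bounds that depend on the KL divergence between the initial policy and the players' best responses in hindsight, and they learned an initialization that makes this divergence small. Their bounds retain polynomial factors of the horizon $H$, even when the divergence is of order one and total rewards are normalized to $[0,1]$. Their method propagates values backward one step per stage, so it pays for the length of the game in every new task. It has remained unclear whether a good initialization can remove this cost.

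In this paper, we show that it can, when the learner can evaluate policies over many steps. The main difficulty comes from general-sum incentives. A small change in continuation values can move the equilibrium of a one-step game a long way. This changes the other players' values, and the disturbance can grow at every earlier step. We control it with a public counter that occasionally sends play back to an earlier iterate. The counter moves at a rate set by the variance of the players' action values. Since total variance along a trajectory is bounded independently of its length, a counter of bounded range suffices.

**Contributions.** 1) We give an algorithm for general-sum Markov games whose iteration count is independent of the horizon, and whose error against each deviation is controlled by that deviation's divergence from the initialization (Section 3.1). 2) We show that meta-learning turns this into horizon-free convergence to Nash equilibria with public randomization, and hence to coarse correlated equilibria (CCE), when best responses are similar across tasks (Section 3.2). 3) We implement the algorithm with a simulator in episodic games. For fixed $N,\lambda,\varepsilon$, the cost per decision is polynomial in the horizon, the number of joint actions, and the logarithm of the number of states (Section 3.3). 4) We prove lower bounds for noisy evaluations that explain the form of the guarantee. They also yield a task family needing $H-1$ iterations per task individually and $O(\log^8H)$ with meta-learning (Section 4).

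**Related Work.** Meta-learning in games was studied by Harris et al. [2] and, for Markov games, in [1]. Both learn an initialization by online optimization of a within-task bound, following [3], and so does our outer loop. For a single general-sum Markov game, rates of $\widetilde O(\mathrm{poly}(H)/T)$ are known [4, 5]. These methods are decentralized, use weaker feedback than ours, and depend much better on the accuracy. Our improvement concerns the horizon. With our feedback, backward induction takes $H$ iterations. Recent policy iteration methods for zero-sum games use multi-step evaluation, with worst-case guarantees matching value iteration [6].

For one agent, Chen and Goldberg [7] approximate optimal stopping with a nesting depth independent of the horizon, and Laidlaw et al. [8] study problems solved by a few improvement steps from a random policy. Sparse sampling has cost exponential in the horizon [9, 10]. Grill et al. [11] give planners for regularized discounted MDPs and turn-based zero-sum games. To our knowledge, no horizon-free iteration bound was known for general-sum Markov games with simultaneous moves.

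Several of our ingredients are borrowed. The one-step solutions are logit equilibria [12] anchored at a reference policy, as in [13]. Returning to random earlier iterates comes from certified policies [14, 15], where the index is redrawn at every step. Summing variances along trajectories is standard in RL [16]. Changing the payoff in small increments and controlling conditional quadratic variation follows Tevzadze's treatment of scalar quadratic backward equations [17]. The analogous systems for several players can fail to have solutions [18]. The new ingredients are the variance-driven counter and the bound on its total descent. Our lower bound for Markov policies is inspired by the hardness of stationary equilibria [19, 20].

## 2 Preliminaries

**Markov game.** There are $N$ players, a finite state space $\mathcal S$ of size $S$, and action sets $\mathcal A_i$ of size at most $A$. At state $s$, the joint action $\boldsymbol a$ gives player $i$ the reward $r_i(s,\boldsymbol a)\ge0$. The game moves to $s'$ with probability $P(s'|s,\boldsymbol a)$ and ends with the remaining probability $\rho(s,\boldsymbol a)$.

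Throughout, we assume that **from every state and under every policy, the expected length is at most $H$ and each player's expected total reward is at most 1.** This covers episodic games, with the time step included in the state. Per-step rewards in $[0,1]$ are divided by $H$. It also covers discounted games, with $H=1/(1-\gamma)$.

For $U:\mathcal S\to\mathbb R$, let $(PU)(s,\boldsymbol a)=\sum_{s'}P(s'|s,\boldsymbol a)U(s')$. For a Markov policy $\sigma$, the symbols $\mathbb E_\sigma$ and $\mathrm{Var}_\sigma$ refer to $\boldsymbol a\sim\sigma(s)$ at a fixed state, and $P^\sigma U=\mathbb E_\sigma PU$. Functions of the state are zero after termination. Inequalities between functions are pointwise, and logarithms are natural.

**Counter policy and equilibrium.** A *counter policy* $\bar\pi$ consists of product Markov policies $\sigma^0,\dots,\sigma^T$ and probability vectors $(p^t_j(s))_{0\le j\le t}$. The counter starts at $\ell_0=T$. At step $h$, the value $\ell_h=j$ is drawn with probability $p^{\ell_{h-1}}_j(s_h)$ and announced. The players then act independently according to $\sigma^{\ell_h}(s_h)$.

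A deviation $\pi_i'$ may depend on the whole history, including $\ell_h$. Writing $V_i^\pi(s)$ for expected total reward, define
$$\text{NE-gap}(\bar\pi;s)=\max_i\sup_{\pi_i'}\Big(V_i^{\pi_i',\bar\pi_{-i}}(s)-V_i^{\bar\pi}(s)\Big).$$
We omit $s$ when it is the initial state $s_1$. A gap of at most $\varepsilon$ makes $\bar\pi$ an $\varepsilon$-Nash equilibrium of the game with the public counter, and in particular an $\varepsilon$-CCE of the original game.

**Divergence from the initialization.** Fix a product Markov policy $\tilde\pi$ with full support. The divergence of a deviation is
$$D_i(\pi_i'\|\tilde\pi;s)=\mathbb E_s^{\pi_i',\bar\pi_{-i}}\sum_h\mathrm{KL}\big(\pi'_{i,h}\,\|\,\tilde\pi_i(s_h)\big),$$
where $\pi'_{i,h}$ is the mixed action used at step $h$. By the chain rule, this is the KL divergence between the trajectory laws induced by $\pi_i'$ and $\tilde\pi_i$ against $\bar\pi_{-i}$. For a Markov deviation in an episodic game, it is at most the quantity $\sum_h\max_s\mathrm{KL}$ of the kind used in [1].

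**Logit equilibrium.** Fix $\lambda\in(0,1]$ and put $\beta=1/\lambda$. At a given state, a product distribution $\sigma$ is a *logit equilibrium* of the payoffs $Q=(Q_i)_i$ if
$$\sigma_i(a)\propto\tilde\pi_i(a)\exp\big(\beta Q_i(a,\sigma_{-i})\big)\quad\text{for all }i.$$
One exists by Brouwer's theorem. Put $u_i(\sigma;Q)=\mathbb E_\sigma Q_i-\lambda\mathrm{KL}(\sigma_i\|\tilde\pi_i)$. At a logit equilibrium, every mixed action $x$ satisfies
$$\mathbb E_{x\times\sigma_{-i}}Q_i-\lambda\mathrm{KL}(x\|\tilde\pi_i)=u_i(\sigma;Q)-\lambda\mathrm{KL}(x\|\sigma_i).\tag{1}$$

**Feedback.** The learner knows $r$ and $\rho$, and learns about $P$ through policy evaluation. In one *iteration*, it submits a Markov policy $\sigma$, continuation probabilities $q:\mathcal S\to[0,1]$, and functions $g_1,\dots,g_N$ on $\mathcal S$. Let $U_i$ solve
$$U_i=g_i+qP^\sigma U_i.\tag{2}$$
The learner receives $PU_i$ at all states and joint actions, with entrywise error at most $\xi\|g_i\|_\infty$. We call $\xi$ the *tolerance*.

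The case $q\equiv1$ is ordinary policy evaluation, and $q\equiv0$ is a one-step backup. A general $q$ corresponds to randomly truncated rollouts. We count iterations and do not charge for solving one-step games. That local problem is hard in general, since even $H=1$ includes computing Nash equilibria [21].

**Meta-learning.** Games $\mathbb G^1,\dots,\mathbb G^K$ with common state and action spaces arrive in sequence. A base algorithm runs for $T$ iterations on each. As in [1], a meta-algorithm may use completed games to choose the next initialization.

## 3 Meta-Learning for General-Sum Markov Games

### 3.1 Initialization-Dependent Convergence in an Individual Game

Given $\lambda,\varepsilon\in(0,1]$, set
$$\alpha=\frac{10^{-14}\varepsilon}{N^3\beta^3},\qquad\kappa=10^5N\beta^2,\qquad b=12000N\beta\alpha^2,\qquad T=\Big\lceil\frac{24\cdot10^8N^2\beta^2}{\alpha^2\varepsilon}\Big\rceil.\tag{3}$$
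The constants are chosen for ease of verification. Iteration $t$ uses the optimistic rewards
$$r_i^t=(1-\zeta_t)r_i+\zeta_t\rho,\qquad\zeta_t=(1-\alpha)^t.$$
Under $r^0$, every policy earns exactly 1. As $t$ grows, $r^t$ approaches the true reward.

---

**Algorithm 1: Policy Iteration with a Variance-Driven Counter**

1. **Input:** initialization $\tilde\pi$ and parameters (3).
2. **Initialize:** $\sigma^0=\tilde\pi$, $Q_i^0\equiv1$, $u_i^0\equiv1$, $q^0=p_0^0\equiv1$, and $\theta^0\equiv0$.
3. **For** $t=1,\dots,T$, at every state:
   - **Policy update.** Let $\sigma^t$ be a logit equilibrium of $Q^{t-1}$ that minimizes $\sum_i\chi^2(\sigma_i^t\|\sigma_i^{t-1})$. Put $c_i^t=\lambda\mathrm{KL}(\sigma_i^t\|\tilde\pi_i)$.
   - **Counter update.** Put $p_j^t=(1-\alpha)^{t-j}\theta^jq^j$ for $j<t$, and $q^t=p_t^t=1-\sum_{j<t}p_j^t$.
   - **Value update.** Submit $\sigma^t$, $q^t$, and
   $$g_i^t=\sum_{j<t}p_j^t(u_i^j+b)+q^t\big(\mathbb E_{\sigma^t}r_i^t-c_i^t\big).$$
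   Let $Q_i^t$ be $r_i^t$ plus the answer for player $i$, and put $u_i^t=u_i(\sigma^t;Q^t)$.
   - **Variance update.** Put $v^t=\sum_i\mathrm{Var}_{\sigma^t}(Q_i^t)$ and $\theta^t=\min\{1,\kappa v^t\}$.
4. **Output:** the counter policy $\bar\pi=(\sigma^t,p^t)_{t\le T}$.

---

To read the counter update, put $m^t=(1-\theta^{t-1})q^{t-1}$. Then
$$q^t=m^t+\alpha(1-m^t),\tag{4}$$
so each $p^t$ is a probability vector. A fraction $\theta^{t-1}$ of the newest iterate's weight is frozen, together with its continuation values. All frozen weights then decay by the factor $1-\alpha$, and the remaining weight passes to iterate $t$.

Freezing keeps the values stable. Where the variance is small, the logit equilibrium responds mildly to a change in values, and almost all of the newest weight can move forward. Where the variance is large, the equilibrium may jump, but the new equilibrium enters only with weight $\alpha$. We show that each iteration changes the values by $O(\alpha)$, whatever the horizon.

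The price is that play drifts toward early iterates. We show that on the equilibrium path the expected total descent is bounded independently of both $T$ and $H$. A deviator might drive the counter much lower, but the optimistic rewards already credit it with anything it could earn there. The small bonus $b$ covers the lag between policies and values.

**Theorem 1.** *Let $\lambda,\varepsilon\in(0,1]$, and let the tolerance be $\xi\le\alpha/(40H)$. On any game of Section 2, Algorithm 1 uses $T=O(N^8\lambda^{-8}\varepsilon^{-3})$ iterations. For every state $s$, player $i$, and deviation $\pi_i'$, its output satisfies*
$$V_i^{\pi_i',\bar\pi_{-i}}(s)-\lambda D_i(\pi_i'\|\tilde\pi;s)\le V_i^{\bar\pi}(s)-\lambda D_i(\bar\pi_i\|\tilde\pi;s)+\varepsilon.\tag{5}$$
*In particular, for any best responses $\pi_i^\dagger$ to $\bar\pi$,*
$$\text{NE-gap}(\bar\pi;s)\le\varepsilon+\lambda\max_iD_i(\pi_i^\dagger\|\tilde\pi;s).\tag{6}$$

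Inequality (5) needs no similarity assumption. For $D\ge1$, the choice $\lambda=\varepsilon/D$ limits every deviation of divergence at most $D$ to a gain of $2\varepsilon$, using $O(N^8D^8\varepsilon^{-11})$ iterations. Inequality (6) is a horizon-free counterpart of Theorem 5 of [1]. The horizon affects only the precision required of each evaluation.

A useful special case concerns rare departures from a deterministic Markov profile $\pi^\circ$. Let $\tilde\pi$ mix $\pi^\circ$ with the uniform policy, giving the latter weight $1/(2H)$. Every mixed action $x$ then satisfies
$$\mathrm{KL}(x\|\tilde\pi_i(s))\le\sum_ax(a)\log\frac1{\tilde\pi_i(a|s)}\le\frac1H+\big(1-x(\pi_i^\circ(s))\big)\log(2HA).\tag{7}$$
Summing (7) along a trajectory and applying (6) gives the following.

**Corollary 1.** *Suppose that, against any behavior of the others, each player has a best response that departs from a known $\pi^\circ$ at most $d\ge1$ times in expectation. With the tolerance of Theorem 1, $O(N^8d^8\log^8(2HA)\,\varepsilon^{-11})$ iterations suffice to obtain $\text{NE-gap}(\bar\pi)\le2\varepsilon$.*

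This applies with $d=1$ to all $N$-player stopping games in our model. It also applies to games that allow each player at most $d$ interventions.

### 3.2 Sharper Convergence with Meta-Learning

We now learn the initialization from the class
$$\tilde\pi_{w,i}(a|s)\propto\exp\langle w,\phi_i(s,a)\rangle,\qquad\|\phi_i(s,a)\|_2\le1,\quad\|w\|_2\le R.$$
One-hot features give tabular policies. On $\mathbb G^k$, we run Algorithm 1 from $\tilde\pi_{w_k}$ and obtain $\bar\pi^k$. Against this policy, each player faces a finite MDP on state–counter pairs. Let $\pi_i^{k,\dagger}$ be its deterministic optimal policy, with ties broken by a fixed order of the actions. Define
$$f_k(w)=\max_iD_i(\pi_i^{k,\dagger}\|\tilde\pi_w;s_1),\qquad\Delta=\min_{\|w\|_2\le R}\mathbb E\sum_{k=1}^Kf_k(w),$$
where trajectories are generated in $\mathbb G^k$ against $\bar\pi^k_{-i}$. Like the metric in [1], $\Delta$ measures the spread of the best responses that arise during learning.

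Fix $K_0\le K$ and start from $w_1=0$. After game $k$, with probability $K_0/K$, use its model to compute a subgradient $\nabla f_k(w_k)$ and set
$$w_{k+1}=\mathrm{Proj}_{\|w\|_2\le R}\Big(w_k-\frac{R}{2H\sqrt{K_0}}\nabla f_k(w_k)\Big).\tag{8}$$
Otherwise, keep $w_k$. In expectation, only $K_0$ completed games are examined in full.

**Theorem 2.** *With Algorithm 1 as the base algorithm, the tolerance of Theorem 1, and (8) as the meta-update,*
$$\frac1K\sum_{k=1}^K\mathbb E\,\text{NE-gap}(\bar\pi^k)\le\varepsilon+\lambda\Big(\frac\Delta K+\frac{2HR}{\sqrt{K_0}}\Big).$$
*In particular, let $D\ge1$, $\lambda=\varepsilon/D$, and $K\ge K_0\ge(2HR/D)^2$. If $\Delta\le KD$, the expected average gap is at most $3\varepsilon$, with $O(N^8D^8\varepsilon^{-11})$ iterations per game.*

The horizon now enters through $K_0$, which need not grow with the number of tasks.

Although $\Delta$ depends on the run, properties of the games alone can bound it. Suppose that in every game, the selected best responses to all fully mixed counter policies depart at most $d$ times in expectation from one *unknown* deterministic Markov profile. With one-hot features and $R=\sqrt{NSA}\log(2HA)$, inequality (7) gives
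$$\Delta/K\le1+d\log(2HA).\tag{9}$$
This does not require the rewards or transitions of different tasks to be close.

### 3.3 Learning with a Simulator

Apart from evaluation, every operation of Algorithm 1 is local to a state. It can therefore be run by nested rollouts, given a simulator that samples $P(\cdot|s,\boldsymbol a)$.

**Corollary 2.** *Fix $N,\lambda,\varepsilon$, and consider an episodic game of horizon $H$. There is a randomized construction of a counter policy that satisfies (5) with probability at least $1-\eta$. Computing this policy at any one state takes a number of simulator calls polynomial in $H$, $\prod_i|\mathcal A_i|$, and $\log(S/\eta)$. The degree of the polynomial is $O(T)$.*

For comparison, planning against unrestricted alternatives can take exponentially many calls in $H$, even for one agent [9].

## 4 Lower Bounds

Theorem 1 depends on a divergence, measures that divergence along deviations, and outputs a policy with a counter. We now give a lower bound for each of these features.

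The learner may be randomized and, except in part (c), may output any correlated, history-dependent policy. It must succeed with probability at least $2/3$ on every game in the stated class, for all answers within the tolerance. Divergences are measured from the uniform policy.

**Theorem 3.** *Fix $\xi\in(0,1]$ and an integer $H\ge2$. The following hold for two-player episodic games with horizon at most $H$, at most four actions per player, and $\mathrm{poly}(H,1/\xi)$ states.*

*(a) Let $D\ge2$ and $\varepsilon\le1/8$. Among games in which every policy has divergence at most $D$, finding an $\varepsilon$-CCE takes at least $\min\{H-1,\lfloor\frac D2\log\frac1{8\varepsilon}\rfloor\}$ iterations. With no bound on the divergence, it takes at least $H-1$.*

*(b) Among games with a Markov perfect equilibrium in which each player's own divergence is at most $\log3$ from every state, finding a $1/8$-CCE takes at least $H-1$ iterations.*

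*(c) Among games in which every policy has divergence at most 2, finding a Markov policy that is a $1/320$-CCE from every state takes at least $H-1$ iterations.*

Part (b) shows that an initialization close to equilibrium *play* is not enough. In the games of part (c), Theorem 1 gives the same accuracy from every state in a constant number of iterations, using the counter.

**Corollary 3.** *For every integer $H\ge2$ and sufficiently small tolerance $\xi>0$, there is a distribution over sequences of two-player games of horizon $H$ with two properties. Learning any one game individually takes at least $H-1$ iterations to find a $1/8$-CCE with probability $2/3$. For sufficiently large $K_0$ and all $K\ge K_0$, the method of Theorem 2 attains expected average gap at most $1/100$ with $O(\log^8H)$ iterations per game.*

## 5 Concluding Remarks

With multi-step, joint-action evaluations, the number of iterations needed to adapt in a general-sum Markov game can be bounded in terms of the players, the accuracy, and the divergence of best responses from the initialization. The horizon drops out of this count.

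Our exponents and constants are far too large for practical use, and a wide gap remains between the $D^8$ upper bound and the linear lower bound. The algorithm is centralized and solves one-step equilibrium problems exactly. Its guarantee holds from every state with the counter started at $T$. We do not claim it after histories that have driven the counter near zero. A decentralized, computationally efficient version for CCE is a natural next question.

## A Technical Lemmas

We use the Donsker–Varadhan inequality $\mathbb E_\tau X\le\mathrm{KL}(\tau\|\sigma)+\log\mathbb E_\sigma e^X$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it implies
$$\mathbb E_\tau X-\mathbb E_\sigma X\le\eta\,\mathrm{KL}(\tau\|\sigma)+\mathbb E_\sigma X^2/\eta\qquad\text{whenever }|X|\le\eta.\tag{10}$$

For a Markov policy $\sigma$ and $q:\mathcal S\to[0,1]$, let
$$L=I-qP^\sigma,\qquad G=L^{-1}=\sum_{n\ge0}(qP^\sigma)^n.$$
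The matrix $G$ is nonnegative. For $f\ge0$, the function $Gf$ is at most the expected total of $f$ under $\sigma$. Since $L\mathbf 1\ge1-q$, we also have $G(1-q)\le1$. Write $\Gamma(U)(s)=\mathbb E[(U(s')-U(s))^2]$ for one transition under $\sigma$, including termination.

**Lemma 1.** *(i) If $G|LU|\le\eta$ for a constant $\eta$, then $|U|\le\eta$ and $G(q\Gamma(U))\le2\eta^2$.*

*(ii) Let $z\ge0$ satisfy $G(qz)\le\omega$ for a constant $\omega>0$. There is $\Phi:\mathcal S\to[0,2\omega]$ such that, at every state and for every distribution $\tau$ on joint actions,*
$$\Phi-q\,\mathbb E_\tau P\Phi\ge q\big(z-8\omega\,\mathrm{KL}(\tau\|\sigma)\big).$$

*Proof.* Expanding $\Gamma(U)=P^\sigma(U^2)-2UP^\sigma U+U^2$ gives
$$L(U^2)+q\Gamma(U)+(1-q)U^2=2U\,LU.\tag{11}$$
For (i), the identity $U=G(LU)$ gives $|U|\le\eta$. Applying $G$ to (11) gives the second claim.

For (ii), put $Y=G(qz)\in[0,\omega]$ and $\Phi=2Y-Y^2/(2\omega)$. By (11),
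$$L\Phi\ge2qz-\frac{Yqz}{\omega}+\frac{q\Gamma(Y)}{2\omega}\ge qz+\frac{q\Gamma(Y)}{2\omega}.$$
The map $y\mapsto2y-y^2/(2\omega)$ is 2-Lipschitz on $[0,\omega]$ and vanishes at zero. Hence $X=P\Phi-\Phi(s)$ satisfies $|X|\le2\omega$ and $\mathbb E_\sigma X^2\le\Gamma(\Phi)\le4\Gamma(Y)$. Inequality (10) with $\eta=8\omega$ gives
$$\mathbb E_\tau P\Phi-P^\sigma\Phi\le8\omega\,\mathrm{KL}(\tau\|\sigma)+\frac{\Gamma(Y)}{2\omega}.$$
Multiply by $q$ and subtract from the previous display. ∎

**Lemma 2 (stability at small variance).** *Let $\sigma$ be a logit equilibrium of $Q-Z$, where $|Q_i|\le6$ and $|Z_i|\le1/(124\beta^2\sqrt N)$. Put $v=\sum_i\mathrm{Var}_\sigma(Q_i)$ and $z=\sum_i\mathrm{Var}_\sigma(Z_i)$, and assume $v\le1/(24\beta^2)$. Let $\sigma'$ be a logit equilibrium of $Q$ minimizing $\sum_i\chi^2(\sigma_i'\|\sigma_i)$. Then*
$$\mathrm{KL}(\sigma'\|\sigma)\le12\beta^2z,\qquad|u_i(\sigma';Q)-u_i(\sigma;Q)|\le24\beta z+5\beta\sqrt{vz}.$$

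*Proof.* Put $x=\sqrt{12\beta^2z}\le\sqrt{12}/(124\beta)$. Let $\mathcal K$ be the compact convex set of profiles $(\tau_i)_i$ with $\sum_i\chi^2(\tau_i\|\sigma_i)\le x^2$. For $\tau\in\mathcal K$,
$$\chi^2(\tau_{-i}\|\sigma_{-i})\le e^{x^2}-1\le2x^2.$$
The logit response to $\tau$ under $Q$ is $\tau_i'\propto\sigma_ie^{\beta y_i}$, where
$$y_i(a)=Z_i(a,\sigma_{-i})+\big[Q_i(a,\tau_{-i})-Q_i(a,\sigma_{-i})\big].$$
By Cauchy–Schwarz, the square of the bracket is at most $2x^2\mathrm{Var}_{\sigma_{-i}}(Q_i(a,\cdot))$. Together with the law of total variance, this gives
$$|y_i|\le\frac1{124\beta}+6\sqrt2\,x\le\frac1{4\beta},\qquad\mathrm{Var}_{\sigma_i}(y_i)\le2\mathrm{Var}_\sigma(Z_i)+4x^2\mathrm{Var}_\sigma(Q_i).$$
Therefore
$$\sum_i\chi^2(\tau_i'\|\sigma_i)=\sum_i\frac{\mathrm{Var}_{\sigma_i}(e^{\beta y_i})}{(\mathbb E_{\sigma_i}e^{\beta y_i})^2}\le3\beta^2(2z+4x^2v)\le x^2.$$
The logit response thus maps $\mathcal K$ into itself. By Brouwer's theorem, $\mathcal K$ contains a logit equilibrium, so $\sigma'\in\mathcal K$. Since $\mathrm{KL}\le\chi^2$, the first claim follows.

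As $\sigma'$ is its own response, $\sigma_i'\ge e^{-1/2}\sigma_i$. Hence $\mathrm{KL}(\sigma_i\|\sigma_i')\le\chi^2(\sigma_i\|\sigma_i')\le2x^2$. By (1),
$$u_i(\sigma';Q)-u_i(\sigma;Q)=\lambda\mathrm{KL}(\sigma_i\|\sigma_i')+\big(\mathbb E_{\sigma_i\times\sigma'_{-i}}-\mathbb E_\sigma\big)Q_i.$$
The two terms are at most $2\lambda x^2=24\beta z$ and $x\sqrt{2v}\le5\beta\sqrt{vz}$ in absolute value. ∎

## B Proofs for Section 3

### B.1 Notation and Invariants

Let $L_t,G_t,\Gamma_t$ be the operators of Appendix A for $(\sigma^t,q^t)$. Define
$$W_i^t=\sum_{j<t}p_j^t(u_i^j+b)+q^tu_i^t,\qquad\hat r_i^t=Q_i^t-PW_i^t,$$
$$Z_i^t=Q_i^t-Q_i^{t-1},\qquad z^t=\sum_i\mathrm{Var}_{\sigma^t}(Z_i^t).$$
We use the conventions $Q^{-1}=Q^0$ and $c^0=0$. Then $\sigma^t$ is a logit equilibrium of $Q^t-Z^t$ for every $t\ge0$.

The rewards $\hat r^t$ absorb the evaluation error, so that
$$W_i^t=\sum_{j\le t}p_j^t\Big(b\mathbf 1\{j<t\}+\mathbb E_{\sigma^j}[\hat r_i^j+PW_i^j]-c_i^j\Big)\tag{12}$$
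holds exactly. Start the counter policy at state $s$ with $\ell_0=t$, and let $J$ be the number of steps at which the counter decreases. Iterating (12) gives
$$W_i^t(s)=\mathbb E\sum_h\big(\hat r_i^{\ell_h}-c_i^{\ell_h}\big)+b\,\mathbb EJ.\tag{13}$$
Summands along a trajectory are evaluated at $(s_h,\boldsymbol a_h)$. The length of play has geometric tails, because its conditional expectation is always at most $H$. This justifies the martingale computations below.

Put $\omega=2000N\alpha^2$ and $\Lambda=10^8N^2\beta^2/\alpha$. The choices (3) give
$$b=6\beta\omega\le\alpha,\qquad120\beta\omega\le\alpha,\qquad192\beta^2\omega\le1,\qquad22\alpha\le\frac1{124\beta^2\sqrt N},\qquad b\Lambda=0.012\,\varepsilon.\tag{14}$$

We prove by induction that, for all $t$ and $i$:

- **(I1)** $|\hat r_i^t-r_i^t|\le\alpha/(2H)$.
- **(I2)** $|Z_i^t|\le22\alpha$ and $G_t(q^tz^t)\le\omega$.
- **(I3)** $|W_i^t|\le3$.

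They hold at $t=0$, where $W_i^0=1$, $\hat r_i^0=\rho$, and $Z^0=0$.

### B.2 Supporting Lemmas

**Lemma 3 (values move slowly).** *Suppose (I1)–(I3) hold at all indices below $t$. Then (I1) and (I2) hold at $t$, $|W_i^t-W_i^{t-1}|\le20\alpha$, and $c_i^j\le10$ for $j\le t$.*

*Proof.* We suppress the player index. Write $m=m^t$, $\theta=\theta^{t-1}$, $v=v^{t-1}$, and $z=z^{t-1}$.

*Step 1: bounds and evaluation error.* For $j<t$, we have $|\hat r^j|\le2$ and $|Q^j|\le5$. At a logit equilibrium, $u_i(\sigma;Q)$ is a soft maximum of expected payoffs, so it lies in the range of $Q_i$. Thus $\bar u^j:=u(\sigma^j;Q^{j-1})\in[-5,5]$ and $0\le c^j\le10$ for $j\le t$. For $j<t$, we also get $|u^j|=|\bar u^j+\mathbb E_{\sigma^j}Z^j|\le6$.

It follows that $|g^t|\le10$, so the answer in iteration $t$ has error at most $\alpha/(4H)$. Let $U$ be the exact solution of (2). Then $|W^t-U|\le\alpha/(4H)$, and (I1) follows.

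Put $d=\hat r^t-\hat r^{t-1}$. We have $|d|\le\alpha|r-\rho|+\alpha/H$. The expected totals of $r$ and $\rho$ are each at most 1, so
$$|d|\le2\alpha,\qquad G_t\big(q^t\mathbb E_{\sigma^t}|d|\big)\le3\alpha.\tag{15}$$

*Step 2: carrying (I2) to the new policy.* Let $\Phi$ be given by Lemma 1(ii) for $(\sigma^{t-1},q^{t-1},z)$. At a state with $m>0$, we have $\theta<1$ and hence $v<1/\kappa$. Lemma 2 applies there and gives $\mathrm{KL}(\sigma^t\|\sigma^{t-1})\le12\beta^2z$. By (14),
$$\Phi-mP^{\sigma^t}\Phi\ge\Phi-q^{t-1}P^{\sigma^t}\Phi\ge q^{t-1}z/2\ge mz/2.$$
The inequality between the outer terms also holds where $m=0$. By (4), it follows that $L_t\Phi\ge mz/2-2\omega\alpha(1-m)$. Moreover $1-q^t=(1-\alpha)(1-m)$, so $G_t(1-m)\le1/(1-\alpha)$. Applying $G_t$ yields
$$G_t(mz)\le4\omega+\frac{4\omega\alpha}{1-\alpha}\le5\omega.\tag{16}$$

*Step 3: the change in values.* Let $\delta=W^t-W^{t-1}$ and
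$$F=\sum_{j<t-1}p_j^{t-1}(u^j+b)+\theta q^{t-1}(u^{t-1}+b).$$
The weights in $F$ sum to $1-m$, and
$$W^{t-1}=F-\theta q^{t-1}b+mu^{t-1},\qquad W^t=(1-\alpha)F+q^t\big(\bar u^t+\mathbb E_{\sigma^t}d+P^{\sigma^t}\delta\big).$$
Subtracting and using (4),
$$L_t\delta=\alpha\big[(1-m)\bar u^t-F\big]+\theta q^{t-1}b+m(\bar u^t-u^{t-1})+q^t\mathbb E_{\sigma^t}d.$$
The first term is at most $12\alpha(1-m)$ in absolute value. The second is at most $\alpha(1-m)$, since $\theta q^{t-1}\le1-m$ and $b\le\alpha$. Where $m>0$, Lemma 2 and the AM–GM inequality give
$$|\bar u^t-u^{t-1}|\le\alpha\kappa v+\Big(24\beta+\frac{7\beta^2}{\alpha\kappa}\Big)z,$$
and $m\kappa v=m\theta\le1-m$. Combining these bounds with (14)–(16),
$$G_t|L_t\delta|\le\frac{14\alpha}{1-\alpha}+120\beta\omega+\frac{35\beta^2\omega}{\alpha\kappa}+3\alpha\le15\alpha+\alpha+0.7\alpha+3\alpha\le20\alpha.$$

*Step 4: restoring (I2).* Lemma 1(i) gives $|\delta|\le20\alpha$ and $G_t(q^t\Gamma_t(\delta))\le800\alpha^2$. Since $Z^t=d+P\delta$, we obtain $|Z^t|\le22\alpha$ and
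$$\mathrm{Var}_{\sigma^t}(Z^t)\le\mathbb E_{\sigma^t}\big(Z^t-\delta(s)\big)^2\le2\mathbb E_{\sigma^t}d^2+2\Gamma_t(\delta).$$
Using (15) and summing over players gives $G_t(q^tz^t)\le N(12+1600)\alpha^2\le\omega$. ∎

**Lemma 4 (incentives).** *Suppose (I2) holds at all indices up to $t$. For every deviation of player $i$, with play started at $s$ and $\ell_0=t$,*
$$\mathbb E\sum_h\Big(\hat r_i^{\ell_h}-\lambda\mathrm{KL}\big(\pi'_{i,h}\|\tilde\pi_i(s_h)\big)\Big)\le W_i^t(s)+b.$$

*Proof.* Let $\Phi^j$ be given by Lemma 1(ii) for $(\sigma^j,q^j,z^j)$, and put $\overline W^j=W_i^j+2\beta\Phi^j$. Fix a state, an index $j\le t$, and a mixed action $x$. Let $\tau=x\times\sigma_{-i}^j$.

Apply (1) to $Q^{j-1}$, and apply (10) with $\eta=\lambda/2$ to $Z_i^j-\mathbb E_{\sigma^j}Z_i^j$. The latter is allowed because $44\alpha\le\lambda/2$. We obtain
$$\mathbb E_\tau[\hat r_i^j+P\overline W^j]-\lambda\mathrm{KL}(x\|\tilde\pi_i)\le u_i^j+E^j,$$
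where
$$E^j=2\beta z^j+2\beta\,\mathbb E_\tau P\Phi^j-\tfrac\lambda2\mathrm{KL}(\tau\|\sigma^j).$$
We bound $E^j$ in two ways. Since $z^j\le N(22\alpha)^2\le\omega$, we have $E^j\le6\beta\omega=b$. Since $16\beta\omega\le\lambda/2$, Lemma 1(ii) gives $q^jE^j\le2\beta\Phi^j$.

For a current counter value $\ell\le t$, use the first bound when $j<\ell$ and the second when $j=\ell$. This gives
$$\sum_{j\le\ell}p_j^\ell\max_x\Big\{\mathbb E_{x\times\sigma^j_{-i}}[\hat r_i^j+P\overline W^j]-\lambda\mathrm{KL}(x\|\tilde\pi_i)\Big\}\le\overline W^\ell.$$
The maximum is inside the sum, so the deviator may observe the new counter value. Iterating along the trajectory bounds the left side of the lemma by $\overline W^t(s)\le W_i^t(s)+b$. ∎

**Lemma 5 (the counter descends little).** *Suppose (I1), $|W_i^j|\le4$, and $c_i^j\le10$ hold for all $i$ and $j\le t$. Let all players follow the counter policy from any state with $\ell_0=t$, and let $\ell_{\rm end}$ be the final counter value. Then*
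$$b\,\mathbb EJ\le\varepsilon/8,\qquad\mathbb E[t-\ell_{\rm end}]\le5\Lambda/\alpha.$$

*Proof. Step 1: divergence and variance are bounded.* Put $B=1+b\,\mathbb EJ$, which is finite because $J\le t$. By (I1), $\mathbb E\sum_h|\hat r_i^{\ell_h}|\le3$. Hence (13) gives
$$\mathbb E\sum_hc_i^{\ell_h}\le7+b\,\mathbb EJ\le7B.\tag{17}$$
Fix $i$, and put $y_h=\hat r_i^{\ell_h}-c_i^{\ell_h}+b\mathbf 1\{\ell_h<\ell_{h-1}\}$. Then $|y_h|\le13$ and $\mathbb E\sum_h|y_h|\le10B$. By (12), the variables
$$X_h=y_h+W_i^{\ell_h}(s_{h+1})-W_i^{\ell_{h-1}}(s_h)$$
are martingale differences. Given the history through $\boldsymbol a_h$, the mean of $X_h$ is $Q_i^{\ell_h}(s_h,\boldsymbol a_h)$ plus a quantity determined before $\boldsymbol a_h$. Therefore
$$\mathbb E\sum_h\mathrm{Var}_{\sigma^{\ell_h}}(Q_i^{\ell_h})\le\mathbb E\sum_hX_h^2\le\mathbb E\Big(\sum_hy_h\Big)^2=\mathbb E\sum_hy_h\big(y_h+2W_i^{\ell_h}(s_{h+1})\big)\le210B.$$
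Summing over players,
$$\mathbb E\sum_h\theta^{\ell_h}\le210N\kappa B.\tag{18}$$

*Step 2: charging the descent to realized variance.* The counter's jump probabilities involve the variances of older iterates, while (18) controls only the iterate being played. We connect the two through the column sums of the counter's transition matrix. Define
$$\psi(\ell,j,s)=\mathbf 1\{j<\ell\}\log2+\frac\alpha2(\ell-j)-\frac4\alpha\theta^j(s).$$
For $j<\ell$, we have $p_j^\ell\le e^{-\alpha(\ell-j)}\theta^j$. Thus, for every $j$ and $s$,
$$\sum_{\ell=j}^tp_j^\ell e^{\psi(\ell,j,s)}\le\Big(1+2\theta^j\sum_{k\ge1}e^{-\alpha k/2}\Big)e^{-4\theta^j/\alpha}\le\Big(1+\frac{4\theta^j}\alpha\Big)e^{-4\theta^j/\alpha}\le1.\tag{19}$$

Let $\widetilde{\mathbb E}$ refer to the process with the same counter transitions but with all actions drawn from $\tilde\pi$. In this process the counter does not influence the states. Conditional on the state sequence, it is therefore a Markov chain with transition matrices $p(s_h)$. After termination, keep the counter fixed and set $\psi=0$.

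Let $\Psi_n=\sum_{h\le n}\psi(\ell_{h-1},\ell_h,s_h)$. A product of nonnegative matrices with column sums at most 1 has entries at most 1. Hence (19) gives $\widetilde{\mathbb E}[e^{\Psi_n}\mathbf 1\{\ell_n=j\}]\le1$ for each $j$, and
$$\widetilde{\mathbb E}\exp\Big(\Psi_n-\frac\alpha4(t-\ell_n)\Big)\le\sum_{k\ge0}e^{-\alpha k/4}\le1+\frac4\alpha.$$

By the chain rule and (17), the KL divergence of the actual process from this reference process is at most $7N\beta B$. Apply the Donsker–Varadhan inequality, use (18), and let $n\to\infty$:
$$(\log2)\,\mathbb EJ+\frac\alpha4\mathbb E[t-\ell_{\rm end}]\le\frac4\alpha+7N\beta B+\frac{840N\kappa B}\alpha\le\Lambda(1+b\,\mathbb EJ).$$
Since $b\Lambda=0.012\,\varepsilon$, we get $\mathbb EJ\le2\Lambda$ and so $b\,\mathbb EJ\le\varepsilon/8$. Substituting this into the right side proves the second claim. ∎

### B.3 Proof of Theorem 1

We first complete the induction. Assume (I1)–(I3) below $t$. Lemma 3 gives (I1), (I2), and $|W_i^t|\le4$, so Lemmas 4 and 5 apply at $t$. Lemma 4 with the deviation $\tilde\pi_i$ gives $W_i^t\ge-b-\alpha/2$. Equation (13) and Lemma 5 give $W_i^t\le2+\alpha/2+\varepsilon/8$. This proves (I3).

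Next we compare the optimistic and true rewards. Under any behavior of the players, $\zeta_{\ell_h}$ is nondecreasing in $h$. Write it as a sum of nonnegative increments, starting from zero. After each increment, the conditional expectation of the remaining true reward is at most 1. Hence
$$0\le\mathbb E\sum_h\zeta_{\ell_h}r_i\le\mathbb E\zeta_{\ell_{\rm end}}=\mathbb E\sum_h\zeta_{\ell_h}\rho.$$
Together with (I1), this gives
$$\mathbb E\sum_hr_i-\frac\alpha2\le\mathbb E\sum_h\hat r_i^{\ell_h}\le\mathbb E\sum_hr_i+\mathbb E\zeta_{\ell_{\rm end}}+\frac\alpha2.\tag{20}$$

For a deviation, Lemma 4 and the left inequality of (20) yield
$$V_i^{\pi_i',\bar\pi_{-i}}(s)-\lambda D_i(\pi_i'\|\tilde\pi;s)\le W_i^T(s)+b+\alpha/2.$$
When everyone follows $\bar\pi$, Lemma 5 and Markov's inequality give
$$\mathbb E\zeta_{\ell_{\rm end}}\le\Pr(\ell_{\rm end}<T/2)+e^{-\alpha T/2}\le\frac{10\Lambda+2}{\alpha T}\le\frac\varepsilon2,$$
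because $T\ge24\Lambda/(\alpha\varepsilon)$. By (13) and the right inequality of (20),
$$W_i^T(s)\le V_i^{\bar\pi}(s)-\lambda D_i(\bar\pi_i\|\tilde\pi;s)+\frac\varepsilon2+\frac\alpha2+\frac\varepsilon8.$$
Since $b+\alpha\le3\varepsilon/8$, inequality (5) follows. Divergences are nonnegative, so (6) follows as well. ∎

### B.4 Proof of Theorem 2

For a fixed mixed action $x$, the function $w\mapsto\mathrm{KL}(x\|\tilde\pi_{w,i}(s))$ is a log-sum-exp function plus an affine function. It is convex, and its gradient has norm at most 2. Once $\bar\pi^k$ is fixed, the trajectory laws in $f_k$ do not depend on the argument $w$. Thus $f_k$ is convex and $2H$-Lipschitz.

Let $\eta=R/(2H\sqrt{K_0})$, and fix $w$ in the ball. The update coin is tossed after $f_k$ is determined. Convexity and nonexpansiveness of the projection give
$$\mathbb E\|w_{k+1}-w\|^2\le\mathbb E\|w_k-w\|^2-\frac{K_0}K\Big(2\eta\,\mathbb E[f_k(w_k)-f_k(w)]-4\eta^2H^2\Big).$$
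Summing over $k$,
$$\frac1K\sum_k\mathbb E[f_k(w_k)-f_k(w)]\le\frac{R^2}{2\eta K_0}+2\eta H^2=\frac{2HR}{\sqrt{K_0}}.$$
By (6), $\text{NE-gap}(\bar\pi^k)\le\varepsilon+\lambda f_k(w_k)$. Minimizing over $w$ completes the proof. ∎

### B.5 Proof of Corollary 2

The proof of Theorem 1 uses the tolerance only to bound the error of each answer by $\alpha/(4H)$. To estimate $PU_i(s,\boldsymbol a)$ in iteration $t$, sample a successor $s_1'$, follow $\sigma^t$, and record
$$\sum_h\Big(\prod_{h'<h}q^t(s'_{h'})\Big)g_i^t(s_h').$$
Given the earlier estimates, this is unbiased. If they were all accurate, it is bounded by $10H$. Use independent random seeds for each $(t,s,\boldsymbol a)$, and put $\bar A=\prod_i|\mathcal A_i|$. By Hoeffding's inequality and a union bound, averages of
$$M=O\big(H^4\alpha^{-2}\log(2TNS\bar A/\eta)\big)$$
rollouts are all accurate with probability at least $1-\eta$.

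The quantities $\sigma^t,p^t,g^t$ at a state depend only on $Q^0,\dots,Q^{t-1}$ at that state. We can therefore compute estimates on demand and store them. If $C_t$ bounds the cost of obtaining $Q^0,\dots,Q^t$ at one state, then $C_0=0$ and
$$C_t\le C_{t-1}+\bar AMH(1+C_{t-1}).$$
Thus $C_T\le(1+\bar AMH)^T$. ∎

## C Proofs for Section 4

### C.1 Revealing One Layer per Iteration

Our games have $n\ge2$ layers of $M$ states, with $s_1$ in layer 1. Each state has an independent uniform *type* $(x,y)\in\{0,1\}\times\{1,2\}$. We call $x$ its *class* and $y$ its *key*. Rewards depend on types only in layer $n$, where the game ends.

In layer $h<n$, the joint action $\boldsymbol a$ continues the game with a probability $\gamma(\boldsymbol a)$ that does not depend on types. If the game continues, the next state is uniform in class 1 of the next layer with probability $\varphi_h(\boldsymbol a;x,y)$, and uniform in class 0 otherwise. An empty class is replaced by the whole layer. The family is *balanced* if
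$$\varphi_h(\boldsymbol a;x,1)+\varphi_h(\boldsymbol a;x,2)=1\qquad\text{for all }h,\boldsymbol a,x.$$

**Lemma 6.** *Consider a balanced two-player family with $M=\mathrm{poly}(n,1/\xi)$ sufficiently large, and a learner using at most $n-2$ iterations. Its queries can be answered so that its output is independent of the types in layer 1, and so that, with probability at least $0.99$, all classes are nonempty and all answers are within the tolerance.*

*Proof.* Fix the learner's random bits. We maintain that query $t$ depends only on types in layers $k=n-t+1$ and later. This holds for $t=1$, since the rewards depend only on layer $n$. Treat each submitted $g$ separately, normalized so that $\|g\|_\infty=1$. Let $U$ solve (2), so $|U|\le n$.

In layers $k-1$ and later, answer exactly. In layer $k-1$, put $\widehat U=U$. Let $\mu_{k-1}$ be the expectation of its layer average, conditional on the types in layers $k$ and later. For $h=k-2,\dots,1$, answer $\gamma(\boldsymbol a)\mu_{h+1}$ in layer $h$, put
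$$\widehat U=g+q\,\mathbb E_\sigma[\gamma(\boldsymbol a)]\,\mu_{h+1},$$
and let $\mu_h$ be the layer average of $\widehat U$. These answers depend only on layers $k-1$ and later, which preserves the invariant. After $n-2$ iterations, they depend only on layers 2 and later.

It remains to check accuracy. Condition on layers $k$ and later. For $h\le k-1$ and $x\in\{0,1\}$, consider the variables
$$\mathbf 1\{s\text{ has class }x\}\big(\widehat U(s)-\mu_h\big),\qquad s\text{ in layer }h.$$
They are independent and bounded by $2n$, and their means sum to zero. For $h\le k-2$, this holds because $\widehat U$ is fixed by the conditioning. For $h=k-1$, balance ensures that the conditional mean of $U(s)$ does not depend on the class of $s$.

Take $M=O(n^4\xi^{-2}\log n)$ with a large enough constant. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every class has at least $M/4$ states, and all these class averages are within $\xi/n$ of $\mu_h$. On this event, the errors in $\widehat U$ and in the answers grow by at most $\xi/n$ per layer. All answers are therefore within $\xi$. ∎

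We use the lemma as follows. Let the oracle give these answers when they are within the tolerance, and exact answers otherwise. Suppose that, when all classes are nonempty, success requires the output to identify the key of $s_1$ given its class, or to identify its class. An output independent of the type of $s_1$ does this with probability at most $1/2$. Conditional on nonempty classes, the success probability is then at most $0.51/0.99<2/3$. Hence at least $n-1$ iterations are necessary.

### C.2 Proof of Theorem 3

**Part (a).** Each player has actions $\{1,2\}$, and the continuation probability is a constant $\gamma$. In layer $n$, the players receive $(x,1-x)$. All other rewards are zero. Set
$$\varphi_h(\boldsymbol a;1,y)=\mathbf 1\{a_1=y\},\qquad\varphi_h(\boldsymbol a;0,y)=\mathbf 1\{a_2\ne y\}.$$
This family is balanced. Say that player 1 owns class 1 and player 2 owns class 0. The owner keeps the class by playing the key and loses it otherwise.

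The players' values sum to $\gamma^{n-1}$. The owner of $s_1$ can secure all of it by always playing the key. In an $\varepsilon$-CCE, the other player therefore receives at most $\varepsilon$. Suppose the owner misses the first key with probability $p$. By always playing the key, the other player obtains at least $p\gamma^{n-1}$, so $p\gamma^{n-1}\le2\varepsilon$. If $\gamma^{n-1}\ge8\varepsilon$, then $p\le1/4$, and the output identifies the key given the class.

Take $\gamma=1-1/D\ge e^{-2/D}$, and let $n-1$ be the claimed bound, which we may assume is positive. Then $\gamma^{n-1}\ge8\varepsilon$. The expected length is at most $D$, so every policy has divergence at most $D\log2\le D$. For the last claim, take $\gamma=1$ and $n=H$.

**Part (b).** Take $\gamma=1$ and $n=H$ in the preceding construction, and add a third action, *resign*. Before the last layer, resignation ends the game. A player who resigns alone receives 0 and the other receives 1. If both resign, each receives $1/2$. Setting $\varphi_h=1/2$ on these joint actions keeps the family balanced.

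The owner can still secure 1 by playing keys, and any other action lets the opponent secure 1. Hence the argument of part (a) applies. The profile in which the owner plays the key and the other player resigns is a Markov perfect equilibrium. It ends the game in one step from every state, so each player's divergence is at most $\log3$.

**Part (c).** Take $\gamma=1/4$ and $n=H$. The players move in alternate layers, and the nonmover's action has no effect. An action is a pair $(x',y')\in\{0,1\}\times\{1,2\}$. Playing it gives the *other* player the reward $x'/2$, and we call $x'$ the paid bit. In the last layer, the paid bit is the class $x$, regardless of the action. Set
$$\varphi_h=\begin{cases}\mathbf 1\{y'=y\}&\text{if }x'=x,\\ 1/2&\text{if }x'\ne x.\end{cases}$$
This family is balanced. The expected length is at most $4/3$, so expected total rewards are below 1 and every divergence is at most $\frac43\log4<2$.

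Consider a Markov policy that is a $1/320$-CCE from every state. We show by backward induction that, at every state, the paid bit equals the class with probability at least $7/8$. This holds in layer $n$.

Assume it in layer $h+1$. The mover in layer $h$ is paid in layers $h+1,h+3,\dots$. Payments after layer $h+1$ contribute between $0$ and $\frac{\gamma^3}{2(1-\gamma^2)}=\frac\gamma2\cdot\frac1{15}$. The action $(x,y)$ is therefore worth at least $\frac\gamma2\cdot\frac78$. Any action with $x'\ne x$ is worth at most $\frac\gamma2\big(\frac12+\frac1{16}+\frac1{15}\big)$. The difference exceeds $1/40$. Moving the probability of all such actions to $(x,y)$ gains at most $1/320$, so that probability is at most $1/8$. This completes the induction, and the output identifies the class of $s_1$. ∎

### C.3 Proof of Corollary 3

Draw a base game from part (a) with $\gamma=1$ and $n=H$, conditional on nonempty classes. For each task, flip the keys on a random subset containing at most a $1/H$ fraction of each class in each layer, chosen independently of the keys. Every task has the same distribution as the base game. The individual lower bound follows from Appendices C.1 and C.2.

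Against a fully mixed counter policy, the key is the owner's unique optimal action before the last layer. It secures 1, whereas missing it lets the opponent win with positive probability. At all other states, the player's action has no effect, and tie-breaking selects a fixed action. The selected best responses thus differ from those of the base game only at flipped states.

Every state after the first is uniform within its class, so play visits at most two flipped states in expectation. By (9), $\Delta/K\le1+2\log(4H)$. Theorem 2 with this value of $D$ and $\varepsilon=1/300$ completes the proof. ∎
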